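\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\Bd}{\mathcal B}
\newcommand{\LM}{\mathcal L}
\newcommand{\cv}{\mathbf c}
\newcommand{\nf}{\operatorname{nf}}

\title{Change of monomial order over perfect fields\\ using fast linear algebra, without stability assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a zero-dimensional ideal of degree $D$ in $r$ variables over a perfect field be given by its reduced Gr\"obner basis, for an arbitrary monomial order. We give a Las Vegas algorithm which computes the multiplication matrices, and then the reduced Gr\"obner basis for any other order, in an expected number of $(r\log D)^{O(1)}D^\omega$ field operations, where $\omega>2$ is a feasible exponent for matrix multiplication. Previous bounds of this kind needed assumptions on the leading terms or on the order; in the general case, the best bound was $O(rD^3)$, from the FGLM algorithm of 1993. The exponent of $D$ is that of matrix multiplication, and we show that it cannot be lower, already for $r=O(\log D)$. The result extends to submodules of free modules, provided the input order restricts to the same order on all components. The main tool is a recursive solver for triangular systems over a module of which only a subquotient vector space is known.
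\end{abstract}

\section{Introduction}

Let $\K$ be a field and $\K[X]=\K[X_1,\dots,X_r]$. Consider a submodule $\N$ of $\K[X]^n$ whose quotient $\M=\K[X]^n/\N$ has finite dimension $D\ge2$ over $\K$. The main case is $n=1$, where $\N$ is a zero-dimensional ideal of degree $D$. The \emph{change of order} problem asks for the reduced Gr\"obner basis of $\N$ for one monomial order, given the one for another order.

The algorithm of Faug\`ere, Gianni, Lazard and Mora \cite{FGLM} solves it for ideals in $O(rD^3)$ operations. It has two stages: it finds the matrices of the variables acting on $\M$, and it deduces the new basis from them. Neiger and Schost \cite{NS} brought the second stage down to the cost of matrix multiplication, for all inputs. This paper does the same for the first stage.

\begin{framed}
\begin{problem}[Multiplication matrices]\label{pb:mul}\ \\
\emph{Input:} a monomial order $\prec$ on $\K[X]^n$ and the reduced $\prec$-Gr\"obner basis $\G$ of $\N$.\\
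\emph{Output:} the matrices $M_1,\dots,M_r$ of $X_1,\dots,X_r$ in the $\prec$-monomial basis of $\M$.
\end{problem}
\end{framed}

In \cite{NS}, Problem~\ref{pb:mul} is solved under a \emph{stability} assumption: if $\mu$ is a leading monomial of $\N$ divisible by $X_j$, then so is $X_i\mu/X_j$ a leading monomial for all $i<j$. One matrix can then be read from $\G$, and the others follow by Krylov iterations. Without stability there may be no matrix to start from.

\begin{example}
Suppose that $\G$ has leading monomials $X_1^d,X_1X_2,X_2^d$ with $d\ge3$, so that $D=2d-1$. Stability fails for both numberings of the variables. The normal forms of $X_1^iX_2$ and $X_1X_2^i$, for $2\le i<d$, are missing: they form nearly half of the rows of each matrix. The FGLM algorithm finds them in increasing order, each one by a vector-matrix product that uses the rows found before. A generic change of coordinates is of no help, because the transformed polynomials are no longer a Gr\"obner basis.
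\end{example}

\paragraph{Main result.}
We fix $\omega\in(2,3]$ such that $c\times c$ matrices over $\K$ can be multiplied in $O(c^\omega)$ operations. As in \cite{NS}, only operations in $\K$ are counted; work on exponents and on rational weights is not. In characteristic $p\le D$, extracting a $p$th root counts as one operation.

We call a monomial order on $\K[X]^n$ \emph{uniform} if it induces the same order of $\K[X]$ on each of the $n$ components. For $n=1$ every order is uniform. For any $n$, so are the term over position, position over term, shifted and Schreyer orders.

\begin{theorem}\label{thm:main}
Let $\K$ be perfect and let $\prec$ be uniform. Given the reduced $\prec$-Gr\"obner basis of $\N$, a Las Vegas algorithm
\begin{itemize}
\item solves Problem~\ref{pb:mul} in an expected number of $(r\log D)^{O(1)}D^\omega$ operations in $\K$;
\item computes the reduced Gr\"obner basis of $\N$ for any other monomial order in an expected number of $O(nD^{\omega-1})+(r\log D)^{O(1)}D^\omega$ operations in $\K$.
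\end{itemize}
The exponent $O(1)$ depends only on $\omega$.
\end{theorem}

Nothing is assumed about the leading terms, the degrees, the coordinates or the multiplicities. For ideals with $r=D^{o(1)}$ the cost is $D^{\omega+o(1)}$. Conversely, change of order in $O(\log D)$ variables is at least as hard as inverting a matrix of size $\Omega(D)$ (Proposition~\ref{prop:lower}). In this range, change of order and matrix multiplication therefore have the same exponent.

The power of $r$ given by our proof is large, namely $\omega+4+8/(\omega-2)$ up to logarithmic factors. So the theorem improves on $O(rD^3)$ only when $r$ is at most a small power of $D$, and we make no claim about practical speed. Randomness and perfectness are used only in Proposition~\ref{prop:comm}.

\paragraph{Overview of the algorithm.}
We represent the order by weights and compute all the missing normal forms together, from their heavy terms to their light terms. Each pass multiplies the precision by $9/8$. During a pass, the corrections for monomials of similar weight satisfy a triangular linear system whose coefficients are linear polynomials in the variables.

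We cannot afford to work in the whole of $\M$ for each system, and $\M$ is not yet known anyway. We work in a \emph{window}: the quotient of two subspaces of $\M$, which are not submodules. The variables act on a window by truncated matrices which do not commute.

To solve a system in a window we treat the variables one at a time. For each of them, we remove from the top of the window the vectors that it eventually drives out, and from the bottom the vectors that it brings in. What remains after all variables carries exactly commuting matrices, and is handled by triangularization and polynomial arithmetic. An averaging argument shows that the removed parts can be cut into much smaller windows, to which the method is applied recursively.

\paragraph{Previous work.}
For the degree reverse lexicographic order, Faug\`ere, Gaudry, Huot and Renault \cite{FGHR13} solve Problem~\ref{pb:mul} in $O(\beta r^\omega D^\omega)$ operations, where $\beta$ is the largest degree in $\G$. This degree can be proportional to $D$, as in the example, and the question of removing it is raised in \cite[Sec.~1]{NS}. Under stability, the cost is $O(rD^\omega\log D)$ by \cite[Thm.~1.9]{NS}, which extends an observation of \cite{FGHR14}.

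For the conversion from the degree reverse lexicographic order to the lexicographic one, faster algorithms exist under further hypotheses. Berthomieu, Neiger and Safey El Din \cite{BNS} reach $\tilde O(t^{\omega-1}D)$ under shape and stability assumptions, where $t$ counts the leading monomials of $\G$ divisible by the last variable. When it applies, this bound is better than ours. Berthomieu, Neiger and Passe \cite{BNP} dispense with stability for this conversion in two variables. We know of no earlier sub-cubic bound for arbitrary Gr\"obner bases.

Several of our ingredients are classical. The subspaces in Section~\ref{sec:ladders} are Wong sequences of matrix pencils \cite{Wong}. Lemma~\ref{lem:krylov} is the main loop of \cite{NS}, itself based on \cite{KG}, applied to matrices that need not commute. Proposition~\ref{prop:comm} combines a random separating linear form with the recursive blocking used for triangular Sylvester equations \cite{JK}. Our contribution is the recursion on windows, together with the reduction of Problem~\ref{pb:mul} to it.

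\paragraph{Outline.}
Section~\ref{sec:prelim} introduces weights and the linear algebra that we use. Section~\ref{sec:solve} presents the solver for triangular systems. Section~\ref{sec:mul} derives Theorem~\ref{thm:main} and the lower bound.

\section{Notations and definitions}\label{sec:prelim}

If $\K$ has fewer than $D^2$ elements, we compute in an extension of degree $O(\log D)$. This leaves the output unchanged and costs a factor $(\log D)^{O(1)}$. So we assume that $\K$ is perfect and has at least $D^2$ elements.

\paragraph{Staircase and border.}
Write $\cv_1,\dots,\cv_n$ for the coordinate vectors of $\K[X]^n$, $\E$ for the $\prec$-monomial basis of $\M$, and $\LM$ for the set of leading monomials of $\G$. We identify $\M$ with the span of $\E$ through the normal form $\nf$. The border is
\[
\Bd=\{X_k\varepsilon\mid 1\le k\le r,\ \varepsilon\in\E\}\setminus\E .
\]
It has at most $rD$ elements, and Problem~\ref{pb:mul} amounts to computing their normal forms.

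As observed in \cite{FGLM}, each $b\in\Bd\setminus\LM$ can be written $b=X_kb'$ with $b'\in\Bd$. Indeed, let $b=X_j\varepsilon$. Since $b\notin\LM$, some $b'=b/X_k$ is a monomial outside $\E$. Then $k\ne j$, and $b'=X_j(\varepsilon/X_k)$ is in $\Bd$.

\paragraph{Weights.}
The following lemma is a quantitative version, for modules, of a standard fact \cite[Ch.~1]{Stu}.

\begin{lemma}\label{lem:weights}
If $\prec$ is uniform, there are rationals $w_1,\dots,w_r\ge1$ and $u_1,\dots,u_n$ such that the weight $w(X^\alpha\cv_i)=u_i+\sum_k\alpha_kw_k$ has the following properties. For $b\in\Bd$, all monomials of $\nf(b)$ have weight at most $w(b)-1$. Any two weights of elements of $\E\cup\Bd$ differ by at most $(rD)^{O(r)}$.
\end{lemma}

\begin{proof}
Components with $\cv_i\notin\E$, and the elements of $\G$ with these leading monomials, play no role in the reduction of a border monomial. We discard them, which leaves at most $D$ components. Consider the linear inequalities $w_k\ge1$, together with $w(X^\alpha\cv_i)-w(X^{\alpha'}\cv_j)\ge1$ whenever an element of $\G$ has leading monomial $X^\alpha\cv_i$ and contains another monomial $X^{\alpha'}\cv_j$. Any solution has the first property, since each reduction step lowers the weight by at least $1$.

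If there were no solution, by Farkas' lemma a nontrivial combination of the left-hand sides with coefficients in $\mathbb N$ would vanish. View each inequality of the second kind as an edge $i\to j$ labelled $\alpha-\alpha'$. As the unknowns $u_i$ cancel, the edges in the combination decompose into cycles. Let $\delta$ be the sum of the labels on a cycle through $i$. Chaining the comparisons gives $\mu X^\delta\cv_i\succ\mu\cv_i$ for a monomial $\mu$ with large exponents. By uniformity, all these vectors $\delta$ are positive for one and the same group order on $\mathbb Z^r$, and so are the unit vectors. Hence their sum is not zero, a contradiction.

A feasible system has a solution whose entries are zero or quotients of minors of its augmented matrix. The columns of the $u_i$ form a totally unimodular matrix, and the other $r+1$ columns have entries of absolute value at most $D$. By Laplace expansion, these minors are integers bounded by $((r+D)D)^{r+1}$. This gives the second property.
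\end{proof}

Such weights are found by linear programming, without arithmetic in $\K$. We write $w(\alpha)=\sum_k\alpha_kw_k$. For a $\K$-subspace $U$ of $\M$ and $t\ge0$, define
\[
U^{+t}=\sum_{w(\alpha)\le t}X^\alpha U,\qquad
U^{-t}=\{v\in\M\mid X^\alpha v\in U\text{ whenever }w(\alpha)\le t\}.
\]
Then $U^{-t}\subseteq U\subseteq U^{+t}$, and
\begin{equation}\label{eq:pm}
(U^{+t})^{+t'}\subseteq U^{+(t+t')},\qquad (U^{-(t+t')})^{+t'}\subseteq U^{-t}.
\end{equation}

\paragraph{Linear algebra.}
We set $\lambda=\lceil\log_2(D+1)\rceil$, and $c$ always denotes a dimension at most $D$. Sums, intersections, images and preimages of subspaces of $\K^{O(c)}$, as well as row rank profiles of matrices of size $O(c)$, cost $O(c^\omega)$ operations \cite{Sto00}. The Frobenius form of a $c\times c$ matrix, with a transformation matrix, costs $O(c^\omega\lambda^2)$ operations \cite{Sto01}. With
\[
\Phi(m,c)=(m+c)^2c^{\omega-2},
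\]
multiplying an $m\times c$ matrix by a square matrix, on either side, costs $O(\Phi(m,c))$.

\begin{lemma}\label{lem:krylov}
Let $T_1,\dots,T_r$ be arbitrary $c\times c$ matrices and write $T^\alpha=T_1^{\alpha_1}\cdots T_r^{\alpha_r}$. Given a subspace $U\subseteq\K^{1\times c}$ and $t\ge0$, one can compute $\sum_{w(\alpha)\le t}UT^\alpha$ in $O(r\lambda c^\omega)$ operations.
\end{lemma}

\begin{proof}
Keep a list of at most $c$ labelled vectors, initially a basis of $U$ with labels $0$. For $k=1,\dots,r$ and $e=0,\dots,\lambda-1$, append the products of the current vectors by $T_k^{2^e}$, with labels increased by $2^ew_k$. Then sort by label and retain the row rank profile. This last step preserves, for every $t$, the span of the vectors of label at most $t$. So at the end this span is the required sum, restricted to exponents $\alpha_k<2^\lambda$. Larger exponents add nothing, by the Cayley--Hamilton theorem.
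\end{proof}

\section{Solving triangular systems in a window}\label{sec:solve}

We state the problem in Section~\ref{sec:windows} and treat commuting matrices in Section~\ref{sec:comm}. Sections~\ref{sec:ladders} and~\ref{sec:cut} decompose a window into a commuting part and smaller windows. The recursive algorithm is in Section~\ref{sec:rec}.

\subsection{Systems and windows}\label{sec:windows}

\begin{definition}
A \emph{triangular system} of order $m$ and span $\ell>0$ consists of rationals $0\le\tau_1\le\dots\le\tau_m\le\ell$ and a matrix $S=S_0+X_1S_1+\dots+X_rS_r$. Here the $S_k\in\K^{m\times m}$ are strictly lower triangular, and for $k\ge1$ the entry $(i,j)$ of $S_k$ is zero unless $\tau_i-\tau_j\ge w_k$.
\end{definition}

The matrix $S$ acts on columns in $\M^m$, and $(1-S)^{-1}=\sum_{e<m}S^e$. We will often use that
\begin{equation}\label{eq:support}
\text{the entries $(i,j)$ of $S$ and $(1-S)^{-1}$ only contain monomials of weight at most }\tau_i-\tau_j .
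\end{equation}

\begin{definition}
A \emph{window} of margin $t$ is a chain of subspaces $A\subseteq P\subseteq Q\subseteq C$ of $\M$ such that $A^{+t}\subseteq P$ and $Q^{+t}\subseteq C$. Its size is $c=\dim C/A$. It is given by the subspaces $P/A$ and $Q/A$ of $C/A\simeq\K^{1\times c}$ and, for each $k$ with $w_k\le t$, by a $c\times c$ matrix $T_k$ such that
\begin{equation}\label{eq:T}
v\in C\text{ and }X_kv\in C\quad\Longrightarrow\quad
\overline v\,T_k=\overline{X_kv+X_ka}\ \text{ for some }a\in A,
\end{equation}
where the bar denotes classes modulo $A$.
\end{definition}

\begin{framed}
\begin{problem}[Solving in a window]\label{pb:win}\ \\
\emph{Input:} a triangular system $S$ of order $m$ and span $\ell$; a window $(A,P,Q,C)$ of margin $2\ell$ and size $c$; a column $y\in Q^m$, given modulo $A$.\\
\emph{Output:} the column $z=(1-S)^{-1}y\in C^m$, modulo $P$.
\end{problem}
\end{framed}

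By \eqref{eq:support}, the entries of $z$ lie in $Q^{+\ell}$, and their classes modulo $P$ depend only on $y$ modulo $A$. The aim of this section is the following result.

\begin{theorem}\label{thm:win}
Problem~\ref{pb:win} can be solved by a Las Vegas algorithm in an expected number of $(r\lambda)^{O(1)}\Phi(m,c)$ operations.
\end{theorem}

We first record what can be computed from the description of a window.

\begin{lemma}\label{lem:basic}
Let $(A,P,Q,C)$ be a window of margin $t$ and size $c$, and let $t'\le t$.
\begin{enumerate}
\item The spaces $Q^{+t'}/A$ and $P^{-t'}/A$ can be computed in $O(r\lambda c^\omega)$ operations.
\item Given subspaces between $A$ and $C$ that form a window $(A',P',Q',C')$ of margin $t'$, matrices satisfying \eqref{eq:T} for it can be computed in $O(rc^\omega)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in Q$ and $w(\alpha)\le t$. Applying \eqref{eq:T} one factor at a time shows that $\overline vT^\alpha$ is the class of $X^\alpha v+e$ for some $e\in A^{+w(\alpha)}\subseteq P$. Hence $Q^{+t'}/A$ is the sum of the spaces $(Q/A)T^\alpha$ for $w(\alpha)\le t'$. Likewise, $P^{-t'}/A$ is the set of vectors that all these $T^\alpha$ map into $P/A$. Lemma~\ref{lem:krylov} computes the former space. Applied to the transposed matrices in reverse order, it computes the orthogonal of the latter.

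For the second claim, compose a linear section $C'/A'\to C'/A$, the map $T_k$, a projection of $C/A$ onto $C'/A$, and reduction modulo $A'$. Suppose that $v$ and $X_kv$ are in $C'$. The first two maps produce the class of $X_kv+X_k(a'+a)$ with $a'\in A'$ and $a\in A\subseteq A'$. This element is in $C'$, so the projection fixes it.
\end{proof}

\subsection{The case of commuting matrices}\label{sec:comm}

\begin{proposition}\label{prop:comm}
Let $\theta_1,\dots,\theta_r$ be commuting endomorphisms of $N=\K^c$, let $S$ be a triangular system of order $m$, and let $y\in N^m$. A Las Vegas algorithm solves $(1-S(\theta))z=y$ in an expected number of $O(r\lambda^2\Phi(m,c))$ operations.
\end{proposition}

\begin{proof}
We first find a basis in which all $\theta_k$ are block triangular, and act on each diagonal block as multiplications by known elements of a ring $\K[Z]/(f)$.

Use the Frobenius form of $\theta_1$ to write $N=\bigoplus_i\K[Z]/(f_i)$, and let $g$ be the squarefree part of its minimal polynomial. The images of the powers $g(\theta_1)^j$ form a flag stable under all $\theta_k$. In the $i$th summand, they are the ideals generated by $\gcd(g^j,f_i)$, so a basis adapted to the flag is found with $\tilde O(c^2)$ further operations. Repeat this with $\theta_2$ on each successive quotient, then with $\theta_3$, and so on. The total cost is $O(r\lambda^2c^\omega)$.

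On each resulting block, every $\theta_k$ has a squarefree minimal polynomial. As $\K$ is perfect, the $\theta_k$ are simultaneously diagonalizable there over $\overline\K$. Draw a linear combination $\theta$ of the $\theta_k$, with coefficients in a set of size $D^2$. With probability at least $1/2$ it separates the distinct joint eigenvalues, in which case each $\theta_k$ is a polynomial in $\theta$ on each block. Put $\theta$ in Frobenius form on each block, and check that the $\theta_k$ preserve its cyclic summands; if not, draw again. On a cyclic summand, a map commuting with $\theta$ is the multiplication by the image of $1$. This gives the required basis.

We now solve the system. Block forward substitution, with groups of at most $c$ equations, reduces it to $\lceil m/c\rceil$ systems of order at most $c$, at a cost of $O(r\Phi(m,c))$. It remains to show that if the order and the dimension are both at most $\nu$, then $O(r\nu^\omega)$ operations suffice.

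Suppose first that there is a single diagonal block. Solve the first half of the equations, substitute, and solve the second half. With $m'$ equations, the substitution costs $\tilde O(rm'\nu)$ for applying the $\theta_k$ by polynomial arithmetic, and $O(rm'^{\,\omega-1}\nu)$ for applying the $S_k$. Since $\omega>2$, the sum over the recursion is $O(r\nu^\omega)$.

In general, the flag contains stable subspaces $N_1\subset N_2$ such that $N_2/N_1$ is a single block, while $N_1$ and $N/N_2$ have dimension at most $\nu/2$. For each half of the equations in turn, solve in $N/N_2$, then in $N_2/N_1$, then in $N_1$, updating the right-hand side each time. The cost satisfies $\mathsf T(\nu)\le4\mathsf T(\lceil\nu/2\rceil)+O(r\nu^\omega)$, so it is $O(r\nu^\omega)$.
\end{proof}

\subsection{Extracting commuting matrices from a window}\label{sec:ladders}

Fix a window $(A,P,Q,C)$ of margin $2\ell$ and size $c\ge1$, and a positive integer $B$ to be chosen later. Set
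\[
H=8rB+r,\qquad \eta=\ell/(H+1).
\]
Number the variables so that those of weight at most $\eta$ are $X_1,\dots,X_\rho$; possibly $\rho=0$.

A \emph{track} is a sequence of subspaces $U_s$ between $A$ and $C$, indexed by an interval of integers, such that $(U_s)^{+\eta}\subseteq U_{s+1}$. Tracks will serve as substitutes for submodules. By \eqref{eq:pm}, two tracks are given by
\begin{equation}\label{eq:tracks}
Q^0_s=Q^{+(\ell+s\eta)},\qquad P^0_s=P^{-(\ell+(H-s)\eta)}\qquad(0\le s\le H).
\end{equation}
We have $A^{+\eta}\subseteq P^0_0$ and $(Q^0_H)^{+\eta}\subseteq C$. Therefore
\begin{equation}\label{eq:exact}
\text{for $k\le\rho$ and $v\in Q^0_H$, the matrix $T_k$ gives $X_kv$ exactly modulo $P^0_0$.}
\end{equation}

For $k=1,\dots,\rho$, $0\le s\le H-k$ and $j\ge0$, define
\begin{align*}
Q^{k,0}_s&=Q^{k-1}_s,& Q^{k,j+1}_s&=\{u\in Q^{k-1}_s\mid X_ku\in Q^{k,j}_s+P^{k-1}_{s+1}\},& Q^k_s&=Q^{k,c}_s,\\
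P^{k,0}_s&=P^{k-1}_s,& P^{k,j+1}_s&=Q^k_s\cap(X_kP^{k,j}_s+P^{k-1}_{s+1}),& P^k_s&=P^{k,c}_s .
\end{align*}
These families change slowly with $j$, in the following sense.

\begin{definition}
A \emph{ladder} is a sequence of tracks $(V^j)_{j\ge0}$ which is either increasing or decreasing in $j$, is constant for $j\ge c$, and satisfies
\begin{equation}\label{eq:ladder}
|\dim V^{j+1}_s-\dim V^j_s|\le\min\Big(\frac c{j+1},\ \dim V^0_{s+1}-\dim V^0_s\Big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:wong}
\begin{enumerate}
\item For $1\le k\le\rho$, the sequences $(Q^{k,j})_j$ and $(P^{k,j})_j$ are ladders, and $P^{k-1}_s\subseteq P^k_s\subseteq Q^k_s\subseteq Q^{k-1}_s$.
\item The spaces $N_s=Q^\rho_s/P^\rho_s$ carry commuting endomorphisms $\theta_1,\dots,\theta_\rho$ such that, for $u\in Q^\rho_s$, the classes of $u$ and $X_ku$ in $N_{s+1}$ satisfy $[X_ku]=\theta_k[u]$.
\item Given the tracks $P^{k-1}$ and $Q^{k-1}$, any one space $Q^{k,j}_s$ or $P^{k,j}_s$ can be computed in $O(\lambda c^\omega)$ operations. Given all tracks $P^k$ and $Q^k$, the $\theta_k$ on one space $N_s$ can be computed in $O(rc^\omega)$ operations.
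\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $k$, and abbreviate $P^{k-1},Q^{k-1}$ as $\hat P,\hat Q$. For $u,v\in\hat Q_s$, write $u\leadsto v$ if $X_ku-v\in\hat P_{s+1}$. Then $Q^{k,j}_s$ consists of the first terms of the chains $u_0\leadsto\dots\leadsto u_j$. The space $P^{k,j}_s$ consists of the last terms of those chains that start in $\hat P_s$ and stay in $Q^k_s$.

\emph{First claim.} The spaces $Q^{k,j}_s$ decrease, and they contain $\hat P_s$ because $X_k\hat P_s\subseteq\hat P_{s+1}$. Thus $P^{k,1}_s=Q^k_s\cap\hat P_{s+1}$ contains $P^{k,0}_s$, and the spaces $P^{k,j}_s$ increase. Since the variables commute on $\M$, a monomial of weight at most $\eta$ maps a chain at index $s$ to a chain at index $s+1$. Hence all $Q^{k,j}$ are tracks, and then so are all $P^{k,j}$.

Multiplication by $X_k$ embeds $Q^{k,j}_s/Q^{k,j+1}_s$ into
\[
\hat Q_{s+1}/(\hat Q_s+\hat P_{s+1})\quad\text{if }j=0,\qquad
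(Q^{k,j-1}_s+\hat P_{s+1})/(Q^{k,j}_s+\hat P_{s+1})\quad\text{if }j\ge1 .
\]
So the successive drops in dimension are nonincreasing, and the first is at most $\dim\hat Q_{s+1}/\hat Q_s$. For $(P^{k,j}_s)_j$, the first gain in dimension is at most $\dim\hat P_{s+1}/\hat P_s$. The gains are nonincreasing too, because taking images, adding a fixed space and intersecting with a fixed space never increase the codimension of one subspace in another. In both cases the changes sum to at most $c$. This gives \eqref{eq:ladder} and constancy for $j\ge c$.

\emph{Second claim.} Let $N^k_s=Q^k_s/P^k_s$. Each monomial of weight at most $\eta$ induces a map $N^k_s\to N^k_{s+1}$; we write $\iota$ for the map induced by $1$. We show that the spaces $N^k_s$ carry endomorphisms $\theta_1,\dots,\theta_k$ which commute with each other and with all these maps, and satisfy $X_i=\iota\theta_i$. For $k=\rho$ this is the claim, since $\iota\theta_i=\theta_i\iota$.

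Assume this for $k-1$. The relation $u\leadsto v$ says that $X_k[u]=\iota[v]$, for the classes $[u],[v]$ in $N^{k-1}_s$. It is therefore preserved by $\theta_1,\dots,\theta_{k-1}$. By the description in terms of chains, these maps preserve $Q^k_s/\hat P_s$ and $P^k_s/\hat P_s$, so they act on $N^k_s$. As both sequences have become constant,
\[
X_kQ^k_s\subseteq Q^k_s+\hat P_{s+1},\qquad Q^k_s\cap(X_kP^k_s+\hat P_{s+1})=P^k_s .
\]
By the first relation, each $u\in Q^k_s$ has a successor $v\in Q^k_s$ for $\leadsto$. By the second, $u\in P^k_s$ implies $v\in P^k_s$. Thus $u\mapsto v$ defines an endomorphism $\theta_k$ of $N^k_s$, with $X_k=\iota\theta_k$. It commutes with the earlier $\theta_i$ and with the maps induced by monomials, because all of them preserve $\leadsto$.

\emph{Third claim.} By \eqref{eq:exact}, the relation $\leadsto$ can be computed as a subspace of $(C/A)^2$ in $O(c^\omega)$ operations. Composing two linear relations takes one intersection and one projection. So for $j\le c$, binary powering gives the $j$th power of $\leadsto$, or of its restriction to $Q^k_s$, in $O(\lambda c^\omega)$ operations. The required spaces are read from these powers. Each $\theta_k$ is obtained from the $k$th relation by passing to a subquotient.
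\end{proof}

\subsection{Cutting a ladder into small windows}\label{sec:cut}

Two tracks $U\subseteq U'$ give, for each $s$, a window $(U_{s-1},U_s,U'_{s+1},U'_{s+2})$ of margin $\eta$. Its size depends on the gap between the tracks and on their growth around $s$. A track can grow by at most $c$ in total, which allows us to choose $s$ well.

\begin{lemma}\label{lem:cut}
Let $(V^j)_j$ be a ladder defined for $s_0\le s\le s_0+4B$. There are an index $s$ with $s_0+1\le s\le s_0+4B-3$, and members $U^0\supseteq\dots\supseteq U^a$ of the ladder, going from its largest to its smallest member, such that $a\le B\lambda$ and the sizes $c_i$ of the windows
\[
(U^i_{s-1},\ U^i_s,\ U^{i-1}_{s+1},\ U^{i-1}_{s+2}),\qquad 1\le i\le a,
\]
satisfy $\sum_ic_i^2\le144\lambda c^2/B$. They can be found by computing $O(B^2\lambda)$ of the spaces $V^j_s$.
\end{lemma}

\begin{proof}
Let $j_0=0$ and $j_{l+1}=j_l+\lceil(j_l+1)/B\rceil$. Then $j_l+1\ge(1+1/B)^l$, so $j_l\ge c$ for $l\ge B\lambda$. Set $h=2c/B$. For $t=s_0,s_0+4,\dots,s_0+4(B-1)$, let
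\[
g_t(l)=\dim V^{j_l}_{t+3}-\dim V^{j_l}_t\ge0 .
\]
For each $l$ we have $\sum_tg_t(l)\le c$. By averaging, one of these $B$ values of $t$ satisfies
\begin{equation}\label{eq:avg}
\big(\dim V^0_{t+4}-\dim V^0_t\big)+\frac1{2B\lambda}\sum_{l<2B\lambda}g_t(l)\le h .
\end{equation}
Fix it, and put $s=t+1$ and $g=g_t$.

At each of the indices $t$ and $t+3$, the dimensions of $V^{j_l}$ and $V^{j_{l+1}}$ differ by at most $h$. If $j_l+1\le B$, then $j_{l+1}=j_l+1$ and this follows from \eqref{eq:ladder} and \eqref{eq:avg}. Otherwise there are at most $2(j_l+1)/B$ steps between them, each changing the dimension by at most $c/(j_l+1)$. The changes at $t$ and $t+3$ have the same sign, so $|g(l+1)-g(l)|\le h$.

Starting from $l=0$, jump from $l$ to $l+d$, where $d=1+\lfloor g(l)/(2h)\rfloor$, until $l\ge B\lambda$. Take for the $U^i$ the visited tracks $V^{j_l}$, in decreasing order. There are at most $B\lambda$ jumps. The window associated with a jump has size at most $g(l)+hd\le3hd$.

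For $l\le l'<l+d$ we have $g(l')\ge g(l)-h(d-1)\ge h(d-1)$. Consequently
\[
(hd)^2\le h\sum_{l\le l'<l+d}\big(h+g(l')\big).
\]
These ranges of $l'$ are disjoint, and they lie below $2B\lambda$ since $d\le1+B/4$. Summing and using \eqref{eq:avg}, we get $\sum_ic_i^2\le9h\cdot4B\lambda h=144\lambda c^2/B$.
\end{proof}

\subsection{The recursive algorithm}\label{sec:rec}

The algorithm splits the equations into groups of small span. For each group, it pushes the error down along the chain
\[
Q^0\supseteq Q^1\supseteq\dots\supseteq Q^\rho\supseteq P^\rho\supseteq\dots\supseteq P^1\supseteq P^0 .
\]
The middle inclusion is crossed with Proposition~\ref{prop:comm}, and the others with recursive calls. The same $B$ is used at all levels. Vectors are stored modulo $A$, and products by $X_k$ are computed with $T_k$.

\begin{framed}
\begin{algorithm}[\textsc{SolveWindow}]\label{algo:win}\ \\
\emph{Input and output:} as in Problem~\ref{pb:win}.
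\begin{enumerate}
\item If $c=0$, return $0$. Otherwise compute the tracks $P^k$ and $Q^k$ for $0\le k\le\rho$.
\item Number the ladders $(Q^{1,j}),\dots,(Q^{\rho,j}),(P^{\rho,j}),\dots,(P^{1,j})$ by $p=0,\dots,2\rho-1$. Cut the $p$th one by Lemma~\ref{lem:cut}, with $s_0=4Bp$. List the resulting windows by increasing $p$, then by increasing $i$. Between the $Q$-ladders and the $P$-ladders, insert the space $N_{4B\rho+1}$ with its endomorphisms $\theta_k$.
\item With $H'=2(H+1)$, split $\{1,\dots,m\}$ into at most $2H'$ intervals $I$, each with at most $\lceil m/H'\rceil$ elements, on which $\tau$ varies by at most $\ell/H'=\eta/2$.
\item For each interval $I$, from first to last:
\begin{enumerate}
\item set $y'\leftarrow y_I+S_{I,<I}\,\tilde z_{<I}$ and $\tilde z_I\leftarrow0$, where $<I$ denotes the earlier indices;
\item for each item of the list, solve the system $S_{I,I}$ with right-hand side $y'-(1-S_{I,I})\tilde z_I$, and add a lift of the result to $\tilde z_I$. Use a recursive call if the item is a window, and Proposition~\ref{prop:comm} otherwise.
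\end{enumerate}
\item Return $\tilde z$ modulo $P$.
\end{enumerate}
\end{algorithm}
\end{framed}

All tracks are defined for $0\le s\le H-r=8rB$, which covers the indices used in Step~2. After a shift of the $\tau_i$, the system $S_{I,I}$ has span $\eta/2$, so it only involves $X_1,\dots,X_\rho$. The windows in the list have margin $\eta$, as Problem~\ref{pb:win} requires. The next two propositions prove Theorem~\ref{thm:win}.

\begin{proposition}
If $B\ge576\lambda$, then Algorithm~\ref{algo:win} is correct.
\end{proposition}

\begin{proof}
The listed windows have size at most $c/2$, so we may argue by induction on $c$. Let $z=(1-S)^{-1}y$. We show, interval after interval, that
\begin{equation}\label{eq:inv}
\tilde z_i-z_i\in P^{-(\ell-\tau_i)} .
\end{equation}
These spaces are contained in $P$, so this proves the proposition.

Assume \eqref{eq:inv} for the indices before $I$. The corresponding $\tilde z_i$ lie in $Q^{+\ell}$. Step~4(a) multiplies them by variables of weight at most $\ell$, so by \eqref{eq:T} it makes errors in $A^{+\ell}\subseteq P^{-\ell}$. Fix a lift of the computed $y'$. By \eqref{eq:pm} and \eqref{eq:support}, its entry $i$ differs from that of $y_I+S_{I,<I}z_{<I}$ by an element of $P^{-(\ell-\tau_i)}$. For the same reason, $z'=(1-S_{I,I})^{-1}y'$ satisfies $z'_i-z_i\in P^{-(\ell-\tau_i)}$. In particular its entries lie in $Q^{+\ell}=Q^0_0$. It now suffices to prove that, after Step~4(b), the entries of $e=z'-\tilde z_I$ lie in $P^0_H=P^{-\ell}$.

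As long as the entries of $e$ lie in $Q^0_H$, so do those of $\tilde z_I$. By \eqref{eq:exact}, the right-hand side in Step~4(b) is then $(1-S_{I,I})e$, computed exactly modulo $P^0_0$. This is accurate enough, since every space of every track used contains $P^0_0$. There are two kinds of items.

\begin{itemize}
\item Suppose that the item is $(U^i_{s-1},U^i_s,U^{i-1}_{s+1},U^{i-1}_{s+2})$ and that $e$ has entries in $U^{i-1}_s$. The right-hand side has entries in $U^{i-1}_{s+1}$, so it is a valid input. The recursive call returns $e$ modulo $U^i_s$, and the new error has entries in $U^i_s$.
\item Suppose that the item is $N_{s+1}$, with $s=4B\rho$, and that $e$ has entries in $Q^\rho_s$. By Lemma~\ref{lem:wong}, the class of the right-hand side in $N_{s+1}$ is $(1-S_{I,I}(\theta))[e]$. Proposition~\ref{prop:comm} returns $[e]$, and the new error has entries in $P^\rho_{s+1}$.
\end{itemize}

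Initially $e=z'$ has entries in $Q^0_0$. Each item starts on the track where the previous one ended, at the same or a later index $s$, and tracks increase with $s$. So the hypothesis on $e$ holds at every item. At the end, the entries of $e$ lie in some $P^0_s\subseteq P^0_H$.
\end{proof}

\begin{proposition}
Let $B=\lceil\kappa\lambda(r^2\lambda)^{2/(\omega-2)}\rceil$, where $\kappa\ge576$ is a large enough constant depending on $\omega$. Then Algorithm~\ref{algo:win} uses an expected number of $O(r^3B^2\lambda^2\,\Phi(m,c))$ operations.
\end{proposition}

\begin{proof}
Note that $H'=\Theta(rB)$, and that the list contains at most $2rB\lambda$ windows. By Lemmas~\ref{lem:basic}, \ref{lem:wong} and~\ref{lem:cut}, Steps~1 and~2 cost $O((r^2B\lambda+rB^2\lambda^2)c^\omega)$. Step~4 forms $O(r^2B^2\lambda)$ right-hand sides and lifts, each in $O(r\Phi(m,c))$ operations, and uses Proposition~\ref{prop:comm} $O(rB)$ times. So the work outside the recursive calls is at most $\Gamma\Phi(m,c)$, with $\Gamma=O(r^3B^2\lambda^2)$.

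Let $c_1,c_2,\dots$ be the nonzero sizes of the listed windows. By Lemma~\ref{lem:cut},
\[
\sum_ic_i^2\le288\,r\lambda c^2/B,\qquad c_i\le c_*=12c\sqrt{\lambda/B}.
\]
We have $|I|+c_i\le m/H'+2c_i$, and therefore
\begin{align*}
\sum_{I,i}\Phi(|I|,c_i)
&\le2H'\,c_*^{\omega-2}\Big(2rB\lambda\cdot\frac{2m^2}{H'^2}+8\sum_ic_i^2\Big)\\
&=O\big(r^2\lambda\,(\lambda/B)^{(\omega-2)/2}\big)\,\Phi(m,c).
\end{align*}
For $\kappa$ large enough this is at most $\Phi(m,c)/2$. By induction on $c$, the expected total cost is at most $2\Gamma\Phi(m,c)$.
\end{proof}

\section{From the Gr\"obner basis to the multiplication matrices}\label{sec:mul}

We now reduce Problem~\ref{pb:mul} to Problem~\ref{pb:win}, and then turn to the change of order.

\subsection{Approximate normal forms}

Take weights as in Lemma~\ref{lem:weights}, and let $F_x\subseteq\M$ be the span of the monomials in $\E$ of weight at most $x$. That lemma gives $X_kF_x\subseteq F_{x+w_k}$, and hence $(F_x)^{+t}\subseteq F_{x+t}$.

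For each $\mu\in\E\cup\Bd$ we store an approximation $a_\mu=\sum_{\varepsilon\in\E}a_{\mu,\varepsilon}\varepsilon$ of its normal form, with error $e_\mu=\nf(\mu)-a_\mu$. We say that it has \emph{precision} $\gamma$ if $e_\mu\in F_{w(\mu)-\gamma}$. If $\mu$ is in $\E$ or $\LM$, its normal form is known and we take $e_\mu=0$. For the other monomials, $a_\mu=0$ has precision $1$. Any approximation of precision at least $1$ satisfies $a_b\in F_{w(b)-1}$ for $b\in\Bd$.

For each $b\in\Bd\setminus\LM$, fix a factorization $b=X_kb'$ with $b'\in\Bd$. Expanding the identity $\nf(b)=X_k\nf(b')$ in $\M$ yields
\begin{equation}\label{eq:newton}
e_b-X_ke_{b'}-\sum_{\varepsilon}a_{b',\varepsilon}\,e_{X_k\varepsilon}=y_b,
\qquad\text{where}\quad
y_b=\sum_\varepsilon a_{b',\varepsilon}\,a_{X_k\varepsilon}-a_b .
\end{equation}
The monomial $b'$, and the monomials $X_k\varepsilon$ with $a_{b',\varepsilon}\ne0$, all have smaller weight than $b$. So these equations are triangular in the errors.

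\subsection{Raising the precision}

\begin{framed}
\begin{algorithm}[\textsc{BorderNormalForms}]\label{algo:mul}\ \\
\emph{Input and output:} as in Problem~\ref{pb:mul}, with $\prec$ uniform.
\begin{enumerate}
\item Choose weights, initialize the $a_\mu$ as above, and set $\gamma\leftarrow1$.
\item Repeat the following pass until $\gamma$ exceeds all weight differences in $\E\cup\Bd$.
\begin{enumerate}
\item Set $\ell\leftarrow\gamma/8$.
\item For each nonempty set $I_x=\{b\in\Bd\setminus\LM\mid x\le w(b)<x+\ell\}$, with $x\in\ell\mathbb Z$ increasing:
\begin{itemize}
\item sort $I_x$ by weight and set $\tau_b=w(b)-x$;
\item let $1-S$ be the matrix of the equations \eqref{eq:newton} for $b\in I_x$, restricted to the errors indexed by $I_x$;
\item call \textsc{SolveWindow} on $S$ and $(y_b)_{b\in I_x}$, with the window
\[(A,P,Q,C)=(F_{x-11\ell},\,F_{x-9\ell},\,F_{x-7\ell},\,F_{x-5\ell});\]
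\item add a lift of the result to $(a_b)_{b\in I_x}$.
\end{itemize}
\item Set $\gamma\leftarrow9\gamma/8$.
\end{enumerate}
\item Return the matrices $M_k$ with rows $(a_{X_k\varepsilon})_{\varepsilon\in\E}$.
\end{enumerate}
\end{algorithm}
\end{framed}

\begin{proposition}\label{prop:mul}
Algorithm~\ref{algo:mul} is correct and uses an expected number of $(r\log D)^{O(1)}D^\omega$ operations.
\end{proposition}

\begin{proof}
Suppose that all approximations have precision $\gamma=8\ell$, and that those in the sets before $I_x$ have precision $9\ell$. We show that the treatment of $I_x$ brings its approximations to precision $9\ell$.

\emph{The call is valid.} The matrix $S$ is a triangular system of span $\ell$: the variable $X_k$ only occurs at positions $(b,b')$ with $\tau_b-\tau_{b'}=w_k$. The four spaces form a window of margin $2\ell$, and $C/A$ has as a basis the monomials of $\E$ with weight in $(x-11\ell,x-5\ell]$.

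For $w_k\le2\ell$, let $T_k$ be the submatrix of the true matrix $M_k$ on these rows and columns. It satisfies \eqref{eq:T}, where $-a$ is the part of $v$ supported on monomials of weight at most $x-11\ell$. Moreover $T_k$ is already known. Indeed, for each of its rows $\varepsilon$ we have $w(X_k\varepsilon)-8\ell\le x-11\ell$, so $e_{X_k\varepsilon}\in A$.

Finally, each term on the left of \eqref{eq:newton} lies in $F_{w(b)-8\ell}$. Thus $y_b\in Q$.

\emph{The precision increases.} The terms of \eqref{eq:newton} that were left out of $S$ are zero or involve earlier sets. They lie in $F_{w(b)-9\ell}$. Hence $e=(e_b)_{b\in I_x}$ satisfies $(1-S)e=y+d$ with $d_b\in F_{w(b)-9\ell}$. By \eqref{eq:support}, entry $b$ of $(1-S)^{-1}d$ lies in $F_{w(b)-9\ell}$ as well. The call returns $(1-S)^{-1}y$ modulo $P$, and $P\subseteq F_{w(b)-9\ell}$. So the new error $e_b$ lies in $F_{w(b)-9\ell}$, as claimed.

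When the loop ends, all spaces $F_{w(b)-\gamma}$ are zero, so the approximations are exact.

\emph{Cost.} Let $\nu_x$ be the number of monomials in $\E\cup\Bd$ with weight in $(x-11\ell,x+\ell)$. We only need $y_b$ modulo $A$, so terms with $w(X_k\varepsilon)\le x-11\ell$ can be omitted from its definition. All $y_b$ for $b\in I_x$ are then given by one matrix product, whose three dimensions are at most $\nu_x$. The order of the system and the size of the window are also at most $\nu_x$. By Theorem~\ref{thm:win}, the set $I_x$ is treated in $(r\lambda)^{O(1)}\nu_x^\omega$ operations.

Each monomial is counted in at most $12$ of the $\nu_x$, so $\sum_x\nu_x^\omega\le12((r+1)D)^\omega$. By Lemma~\ref{lem:weights}, there are $O(r\log(rD))$ passes. The bound follows.
\end{proof}

\subsection{Change of order}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first item is Proposition~\ref{prop:mul}. For the second we use \cite[Thm.~1.7]{NS}. It states that, given commuting $D\times D$ matrices $M_1,\dots,M_r$, row vectors $f_1,\dots,f_n$ and any monomial order, the reduced Gr\"obner basis of
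\[
\Big\{(p_1,\dots,p_n)\in\K[X]^n\ \Big|\ \sum_if_i\,p_i(M_1,\dots,M_r)=0\Big\}
\]
can be computed in $O(nD^{\omega-1}+rD^\omega\log D)$ operations. Apply it over the original field to the output of Algorithm~\ref{algo:mul}, with $f_i=\nf(\cv_i)$. These vectors are known, since $\cv_i\in\E\cup\LM$. The displayed module is then the kernel of $\K[X]^n\to\M$, which is $\N$.
\end{proof}

We conclude by showing that the exponent of $D$ cannot be lower than that of matrix multiplication.

\begin{proposition}\label{prop:lower}
Let $d\ge2$ and $q=\binom{2d-2}{d-1}$. Inverting a nonsingular $q\times q$ matrix reduces, without field operations, to one change of order for an ideal of degree at most $16q$ in $d+2=O(\log q)$ variables.
\end{proposition}

\begin{proof}
Index the rows and columns of the matrix $R$ by the $q$ monomials of degree $d-1$ in $X_3,\dots,X_{d+2}$. Consider the homogeneous ideal generated by all monomials of degree $d+1$ and by the forms
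\[
X_1\mu+\sum_\nu R_{\mu,\nu}\,X_2\nu .
\]
Its degree is at most $\binom{2d+2}{d}\le16q$. For any order, its reduced Gr\"obner basis consists of the reduced echelon basis of the span of these forms, and of the monomials of degree $d+1$ not divisible by a leading monomial of that basis. For a lexicographic order in which $X_1$ is the largest variable, the echelon basis is the displayed one. If instead $X_2$ is the largest, it consists of the forms $X_2\nu+\sum_\mu(R^{-1})_{\nu,\mu}X_1\mu$.
\end{proof}

A matrix product can be read from the inverse of a block triangular matrix of three times the size. So a change of order algorithm of cost $(r\log D)^{O(1)}D^{\omega'}$ would multiply $q\times q$ matrices in $\tilde O(q^{\omega'})$ operations.

\end{document}
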